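# Quasi-convex Feasibility Problems on Compact Sets: A Universal Subgradient Method with Optimal Dimension-Free Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods for the quasi-convex feasibility problem (QFP) attain their known error-bound rates when they are given the Hölder order and modulus of the constraints. Hu, Li, Yu and Yip asked for a convergence theory that does without this information. We construct one deterministic method for continuous quasi-convex constraints on a compact convex set. It uses unit quasi-subgradients, comparisons of function values, projections and an upper bound on the diameter. For every problem and every accuracy, its number of queries is at most an absolute constant times a sum of squared condition numbers of the sublevel sets, one for each dyadic scale, plus a logarithm of the diameter bound relative to the initial distance. No Hölder condition, error bound or consistency is required. Under Hölder growth around the solution set and a Hölder-type error bound, the method recovers the linear and sublinear rates of the tuned method, with no logarithmic factor lost. In sufficiently high dimension we prove a matching lower bound for every prescribed profile of condition numbers that are at least 64. It holds even for randomized methods that know the profile. The main tool is a rule by which a growing family of differently tuned subgradient iterations shares one sequence of queries, each advancing at a constant fraction of full speed.

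*Keywords:* quasi-convex feasibility problem, subgradient method, universal method, iteration complexity, convergence rate

*2010 MSC:* 65K05, 90C26, 90C60

## 1. Introduction

Let $I:=\{1,\dots,m\}$, let $f_i:\mathbb R^n\to\mathbb R$ ($i\in I$) be continuous and quasi-convex, and let $X\subseteq\mathbb R^n$ be nonempty, compact and convex. The quasi-convex feasibility problem (QFP) asks for a point $x$ with

$$x\in X\quad\text{and}\quad f_i(x)\le 0\quad\text{for each } i\in I. \tag{1.1}$$

Such systems arise, for example, when several efficiency ratios must meet prescribed targets.

Subgradient methods for (1.1) were studied by Censor and Segal [5]. Hu, Li, Yu and Yip [9] developed their quantitative theory. Suppose that the constraints are Hölder continuous of order $\beta$ with modulus $L$, and let $d_1$ be the initial distance to the solution set. With the most violated constraint control, the dynamic stepsize method of [9] reduces the violation to $\delta$ in $O(d_1^2(L/\delta)^{2/\beta})$ iterations. Under an error bound of order $q$, it converges linearly if $q=\beta$, and at the rate $k^{-\beta/(2(q-\beta))}$ if $q>\beta$.

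The stepsize of that method contains $\beta$ and $L$. The constant stepsize does not, but it is only guaranteed to reach a neighborhood of the solution set. The conclusion of [9] poses the problem of an adaptive theory in the spirit of Nesterov's universal methods [15]. The difficulty is specific to quasi-convexity. For a convex constraint, a value and a subgradient determine a safe step. For a quasi-convex constraint, local information gives a direction but no length.

Several related results are known. Kiwiel [12] measured efficiency by the radii of balls contained in sublevel sets. Geometrically decreasing stepsizes [8] and restarts [13] give fast rates when the condition numbers are known. In convex optimization, unknown growth can be handled by a grid search [17] or by parallel copies [16], at the cost of logarithmic factors. An unknown initial distance can be handled by bisection at a doubly logarithmic cost [2], and some loss is unavoidable with stochastic gradients [3]. Recently, Jiang, Tang and Zhang [11] obtained optimal parameter-free methods for convex functions with unknown growth and smoothness. To our knowledge, no such result is available for quasi-convex problems.

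In this paper we show that adaptation costs only a constant factor in the number of queries, and that this remains true far beyond the Hölder classes. Let $S$ be the set of points of least violation in $X$. Call a point of $X$ *$\rho$-accurate* if its violation does not exceed the largest violation within distance $\rho$ of $S$. Let $\Omega(\rho)$ be the largest distance from a $\rho$-accurate point to $S$, and put

$$\mathcal N(\rho):=\sum_{j=0}^{\infty}\left(\frac{\min\{d_1,\Omega(2^j\rho)\}}{2^j\rho}\right)^2. \tag{1.2}$$

Our main result (Theorem 3.1) concerns a method whose only numerical input, besides the initial point, is a bound $D\ge\operatorname{diam}X$. For every problem (1.1) and every $0<\rho\le d_1$, it finds a $\rho$-accurate point in

$$O\big(\mathcal N(\rho)+\log(D/d_1)\big)$$

queries, with an absolute constant. A query uses one quasi-subgradient, one projection and at most $m$ function values. The terms of (1.2) need not follow a power law or be monotone. The system may also be inconsistent, so the theorem covers quasi-convex minimization with an unknown optimal value.

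Under Hölder growth around $S$, we recover the complexity and the error-bound rates of [9], measured by the distance to $S$ (Theorem 3.2). Theorem 4.1 shows that (1.2) is the exact order of the worst-case query complexity in high dimension, for each profile whose condition numbers are at least 64. These results count queries. The arithmetic cost is discussed in Remark 3.2.

The method runs many subgradient iterations with different stepsizes and restart periods. Querying for each of them separately would multiply the cost by their number. Instead, we query at a weighted average of their points, so that every answer is useful to them on average, and a queueing rule spreads this progress among them. The averaging formula is the tilted average of MetaGrad [19]. The quadratic potential comes from approachability [1] and max-weight scheduling [18]. Certified lower bounds on the distance to $S$ are used in the spirit of [2, 7]. What we add is a guarantee of constant speed for all the iterations on every time scale (Lemma 3.2), and a search for the stepsize whose cost is amortized over all scales.

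Section 2 introduces the notation and the queries. Section 3 presents the method, its complexity and its rates. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\mathrm d(x,Z)$ and $\mathrm P_Z(x)$ for the Euclidean distance and projection, $\mathbb B(x,r)$ for a closed ball, $\mathbb S$ for the unit sphere, and $a^+:=\max\{a,0\}$. Logarithms are to base 2. The quasi-subdifferential of $f$ at $x$ is

$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

If $f$ is quasi-convex, this cone contains a unit vector for every $x$ [10, Lemma 2.1].

Throughout, $f_i$ and $X$ are as in Section 1, and

$$F^+:=\max_{i\in I}f_i^+,\qquad F_*:=\min_XF^+,\qquad S:=\{x\in X:F^+(x)=F_*\}.$$

The set $S$ is nonempty, compact and convex. It is the solution set of (1.1) when that system is consistent. We fix $x_1\in X\setminus S$ and $D\ge\operatorname{diam}X$, and put $d_1:=\mathrm d(x_1,S)$.

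**Definition 2.1.** For $\rho>0$, let

$$V(\rho):=\max\{F^+(x):x\in\mathbb R^n,\ \mathrm d(x,S)\le\rho\}.$$

A point $x\in X$ is *$\rho$-accurate* if $F^+(x)\le V(\rho)$. The *profile* of the problem is

$$\Omega(\rho):=\max\{\mathrm d(x,S):x\in X\text{ is $\rho$-accurate}\}.$$

Both $V$ and $\Omega$ are nondecreasing. By continuity and compactness, $V(\rho)\to F_*$ and $\Omega(\rho)\to0$ as $\rho\to0$.

A point of $X$ within distance $\rho$ of $S$ is $\rho$-accurate. Hence $\Omega(\rho)\ge\rho$ for $\rho\le d_1$, and every term of (1.2) with $2^j\rho\le d_1$ is at least 1. Consequently,

$$\mathcal N(\rho)\ge\max\{1,\log(d_1/\rho)\}\qquad\text{for }0<\rho\le d_1. \tag{2.1}$$

The method keeps a *record* $\hat x\in X$, initially $x_1$, together with its value $F^+(\hat x)$. It accesses the problem as follows.

**Definition 2.2.** A *query* at $x\in\mathbb R^n$ consists of three steps.

(a) Put $\bar x:=\mathrm P_X(x)$. Evaluate the constraints at $\bar x$, in any order, until an index $i$ with $f_i(\bar x)\ge F^+(\hat x)$ is found.

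(b) If there is no such index, set $\hat x:=\bar x$. If $F^+(\bar x)=0$, stop the whole method. Otherwise let $i$ be a most violated index at $\bar x$.

(c) Take $h\in\partial^*f_i(\bar x)\cap\mathbb S$. If $x\in X$, return $g:=h$. Otherwise return
$$g:=h+\langle-h,\nu\rangle^+\nu,\qquad\text{where }\nu:=\frac{x-\bar x}{\|x-\bar x\|}.$$

The query *has depth $\rho$* if $\langle g,x-y\rangle\ge\rho$ for all $y\in S$.

The correction in (c) is a known device for handling constraints in online learning [6]. Note that $F^+(\hat x)$ never increases.

**Lemma 2.1.** *Every returned vector satisfies $\|g\|\le1$. If the record after a query is not $\rho$-accurate, then that query and all earlier ones have depth $\rho$.*

*Proof.* Step (c) either leaves $h$ unchanged or removes its component along $\nu$. Hence $\|g\|\le1$ and $\langle g,x-\bar x\rangle\ge0$.

For each query in question we have $f_i(\bar x)>V(\rho)$. Let $y\in S$. Then $f_i(y+\rho h)\le V(\rho)<f_i(\bar x)$, and so $\langle h,\bar x-y\rangle\ge\rho$. If $x\notin X$, we also have $\langle\nu,\bar x-y\rangle\ge0$. In both cases,
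$$\langle g,x-y\rangle\ge\langle g,\bar x-y\rangle\ge\langle h,\bar x-y\rangle\ge\rho.\qquad\square$$

## 3. A universal subgradient method

### 3.1. Probes and the basic inequality

We first describe a subgradient iteration that can use queries made away from its own point.

**Definition 3.1.** A *probe* has an anchor $z\in\mathbb R^n$, a stepsize $\sigma>0$, a cap $b\ge1$ and a current point $c$, initially $z$. To *serve* the probe with a query $(x,g)$ is to set

$$u:=\min\left\{b,\Big(1+\frac{\langle g,c-x\rangle}{\sigma}\Big)^+\right\},\qquad c\leftarrow c-\sigma ug. \tag{3.1}$$

The *work* of the probe is the sum of $u^2$ over all its services.

If $x=c$, then (3.1) is an ordinary step with constant stepsize $\sigma$.

**Lemma 3.1.** *Suppose that a probe has work $\tau>0$ and that all the queries serving it have depth $\rho>0$. Let $R\ge\mathrm d(z,S)$.*

(i) *If $\sigma\le\rho$, then $\tau\le R^2/\sigma^2$.*

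(ii) *If all these queries satisfy $\langle g,z-x\rangle\le\sigma$, then $\rho\le\sigma+4R/\sqrt\tau$.*

*Proof.* Whenever $u>0$, (3.1) gives $\langle g,c-x\rangle\ge\sigma(u-1)$. Since $\|g\|\le1$, every $y\in\mathbb R^n$ satisfies

$$\|c-\sigma ug-y\|^2\le\|c-y\|^2-\sigma^2u^2+2\sigma u\big(\sigma-\langle g,x-y\rangle\big).$$

Put $A:=\sum u$ and $G:=\sum ug$, where sums run over the services. Summation gives the basic inequality

$$\|z-\sigma G-y\|^2+\sigma^2\tau\le\|z-y\|^2+2\sigma^2A-2\sigma\sum u\langle g,x-y\rangle. \tag{3.2}$$

Taking $y=\mathrm P_S(z)$ proves (i).

For (ii), take $y=z$ in (3.2). The left side is nonnegative, so $\sum u\langle g,x-z\rangle\le\sigma A$. The hypothesis of (ii) turns the same inequality into $\|G\|^2+\tau\le4A$. With $y=\mathrm P_S(z)$, we therefore obtain

$$\rho A\le\sum u\langle g,x-z\rangle+\langle G,z-y\rangle\le\sigma A+2R\sqrt A.$$

Divide by $A$ and use $A\ge\tau/4$. □

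Part (i) says that a well-tuned probe cannot do much work unless the record improves. Part (ii) says that a probe with too small a stepsize exposes a query with $\langle g,z-x\rangle>\sigma$. Such a query certifies that $\mathrm d(z,S)>\sigma$.

### 3.2. The algorithm

The algorithm runs in *ticks* $s=0,1,2,\dots$, each containing a variable number of queries. It is organized as follows.

- There is one *thread* $(e,b)$ for each $e\in\{0,1\}$ and each $b\in\{4,8,16,\dots\}$. It is active from tick $8b^4$ onwards.
- The active time of a thread is divided into consecutive *rounds* of $8b^4$ ticks. Each round consists of four *passes* of $2b^4$ ticks.
- A thread stores an anchor $z$ and a length $t$.
- A thread has $2b+1$ *slots* $a=(e,b,i)$, where $i\in\mathbb Z$ and $|i|\le b$. Slot $a$ holds a probe with point $c_a$, stepsize $\sigma_a$ and cap $b_a:=b$. It also holds a counter $Q_a$, initially 0, which is kept when the probe is replaced.

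The threads with the same $e$ share a length $\pi_e$.

**Algorithm 3.1.** *Set $\hat x:=x_1$ and $\pi_0:=\pi_1:=D$. At each tick, perform the following steps.*

1. *For each thread $(e,b)$ that begins a round, set $t:=\pi_e$. Set $z:=x_1$ if $e=0$, and $z:=\hat x$ if $e=1$. Then, for each thread that begins pass $p\in\{1,2,3,4\}$, put in each slot $i$ a new probe with anchor $z$ and stepsize $t\,2^{\,ib^{4-p}}$.*

2. *Add 1 to every counter of every active thread.*

3. *Define $w_a:=Q_a/b_a^4$ if $Q_a\ge b_a^2$, and $w_a:=0$ otherwise. Put $W:=\sum_aw_a$. While $W>1$, do the following, recomputing the weights each time.*

   - *Obtain $g$ by a query at*
   $$x:=\frac{\sum_a(w_a/\sigma_a)\,c_a}{\sum_a w_a/\sigma_a}. \tag{3.3}$$
   - *Serve each probe with $w_a>0$, and set $Q_a\leftarrow Q_a-u_a^2$.*
   - *In every active thread, set $t\leftarrow\max\{t,\langle g,z-x\rangle\}$.*

4. *Multiply $\pi_0$ and $\pi_1$ by $2^{-1/32}$. Then, for each thread $(e,b)$ whose round ends with this tick, set $\pi_e\leftarrow\max\{\pi_e,\,2^{-b^4/4}t\}$.*

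The counter $Q_a$ is the work owed to slot $a$. The factor $2^{-b^4/4}$ in Step 4 is the decay of $\pi_e$ over one round.

Every active slot is promised one unit of work per tick, and the number of slots tends to infinity. Nevertheless, a bounded average number of queries per tick suffices.

**Lemma 3.2.** *The following assertions hold for Algorithm 3.1.*

(i) *The first $M$ ticks contain at most $9M$ queries.*

(ii) *At the end of a pass of thread $(e,b)$, each of its probes has work at least $b^4$.*

*Proof.* A served slot satisfies $u_a^2\le b_a^2\le Q_a$, so the counters remain nonnegative. At the end of a tick we have $W\le1$, and hence $Q_a\le b_a^4$ for all $a$. A counter receives $2b^4$ units during a pass, and at most $b^4$ units remain at its end. This proves (ii).

For (i), note that the sum over all slots satisfies

$$\sum_ab_a^{-2}=2\sum_{k\ge2}\frac{2^{k+1}+1}{4^k}=\frac{13}{6}.$$

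Call a query *capped* if $u_a=b_a$ for some served slot $a$. Such a query removes $b_a^2$ units from $Q_a$. Each counter receives at most $M$ units in total, so there are at most $13M/6$ capped queries.

To count the other queries, consider the nonnegative potential

$$\Phi:=\sum_a\frac{Q_a^2}{2b_a^4},$$

which is initially zero. Since $W\le1$ before Step 2, that step increases $\Phi$ by at most

$$\sum_a\frac{Q_a+1/2}{b_a^4}\le1+\sum_a\Big(b_a^{-2}+\tfrac12b_a^{-4}\Big)\le1+\frac{13}{6}\cdot\frac{33}{32}<\frac{13}{4}.$$

A query decreases $\Phi$ by

$$\sum_{a:\,w_a>0}\frac{2Q_au_a^2-u_a^4}{2b_a^4}\ \ge\ \frac12\sum_{a:\,w_a>0}w_au_a^2. \tag{3.4}$$

By (3.3), we have $\sum_aw_a\langle g,c_a-x\rangle/\sigma_a=0$ for every $g$. If the query is not capped, (3.1) therefore gives $\sum w_au_a\ge W$. Since $u^2\ge2u-1$, it follows that $\sum w_au_a^2\ge W>1$. By (3.4), each such query decreases $\Phi$ by more than $1/2$, so there are at most $13M/2$ of them.

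Thus at most $26M/3$ queries return a vector. One further query may stop the method. No query occurs before tick $8\cdot4^4$, so the total is at most $9M$. □

### 3.3. Iteration complexity

The next lemma describes a round that is long enough for the current conditioning but fails to reach the next accuracy. Either its initial length was too large, or that length increases by an exponential factor.

**Lemma 3.3.** *Consider a completed round of thread $(e,b)$, with anchor $z$, initial length $t_0$ and final length $t_4$. Suppose that all queries in the round have depth $\rho>0$, and that*

$$\mathrm d(z,S)\le R,\qquad t_0\le R,\qquad b^2\ge8R/\rho.$$

*Then $t_4\ge2^{b^4}t_0$.*

*Proof.* Let $t_p$ be the length after pass $p$. Every query in the round satisfies $\langle g,z-x\rangle\le\mathrm d(z,S)-\rho$, and hence

$$t_0\le t_1\le\dots\le t_4\le R.$$

By Lemma 3.2(ii), every probe has work $\tau\ge b^4$, so $4R/\sqrt\tau\le\rho/2$. Lemma 3.1(ii) then yields:

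$$\text{if pass $p$ has a probe with stepsize $\sigma<\rho/2$, then } t_p>\sigma. \tag{3.5}$$

If $2^{b^4}t_0<\rho/2$, the conclusion follows from (3.5) applied to the largest stepsize of the first pass.

We show that the opposite case is impossible. In that case, we claim that

$$\rho/2\le t_p\,2^{b^{4-p}}\qquad\text{for }p=0,1,2,3. \tag{3.6}$$

This holds for $p=0$. Assume it for $p-1$, and let $i\in\{1,\dots,b\}$ be the least index with

$$\rho/2\le t_{p-1}2^{ib^{4-p}}.$$

Then $t_p\ge t_{p-1}2^{(i-1)b^{4-p}}$. For $i=1$ this follows from monotonicity, and for $i>1$ it follows from (3.5). This proves (3.6).

The stepsizes of the fourth pass are $2^it_3$ with $|i|\le b$. The largest is at least $\rho/2$ by (3.6). The smallest is at most

$$2^{-b}R\le2^{-b}b^2\rho/8\le\rho/8.$$

One of them therefore lies in $[\rho/2,\rho)$. By Lemma 3.1(i), the corresponding probe has work at most $4R^2/\rho^2\le b^4/16$. This contradicts Lemma 3.2(ii). □

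We can now prove the main theorem.

**Theorem 3.1.** *Let the $f_i$ be continuous and quasi-convex on $\mathbb R^n$, let $X$ be compact and convex with $\operatorname{diam}X\le D$, and let $x_1\in X\setminus S$. For every $0<\rho\le d_1$, the record of Algorithm 3.1 is $\rho$-accurate after at most*

$$2^{22}\big(\mathcal N(\rho)+\log(D/d_1)\big) \tag{3.7}$$

*queries.*

*Proof.* Let $J$ be the least nonnegative integer with $2^J\rho\ge D$, and put $\rho_j:=2^{J-j}\rho$ for $0\le j\le J$. Every point of $X$ is $\rho_0$-accurate, so we may assume that $J\ge1$.

Suppose that $M$ ticks have been completed and that the record is still not $\rho$-accurate. We shall bound $M$. By Lemma 2.1, all queries so far have depth $\rho$. In particular, every anchor $z$ and every query satisfy

$$\langle g,z-x\rangle\le\mathrm d(z,S)\le D. \tag{3.8}$$

For $0\le s\le M$, *time $s$* means the beginning of tick $s$. Let $\pi_e(s)$ be the value of $\pi_e$ at that time. Let $j(s)\in\{0,\dots,J-1\}$ be the largest index for which the record at time $s$ is $\rho_{j(s)}$-accurate. The function $j(\cdot)$ is nondecreasing. Define

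$$R_j^0:=\max\{\rho_j,d_1\},\qquad R_j^1:=\max\{\rho_j,\Omega(\rho_j)\},\qquad R_j:=\min\{R_j^0,R_j^1\}.$$

These numbers lie in $[\rho,\rho_0]$ and are nonincreasing in $j$. A round of thread $(e,b)$ that starts at time $s$ has an anchor within distance $R^e_{j(s)}$ of $S$.

*Step 1: the shared lengths are seldom too large.* Set

$$E_e(0):=\rho_0,\qquad E_e(s+1):=\max\{2^{-1/32}E_e(s),\,R^e_{j(s+1)}\}.$$

Then $E_e$ is nonincreasing and $E_e(s)\ge R^e_{j(s)}$.

We claim that $\pi_e(s)\le E_e(s)$, and argue by induction. The claim holds at time 0 and is preserved by the decay in Step 4 of the algorithm. Consider a round from time $s'$ to time $s=s'+8b^4$. By (3.8), its final length satisfies

$$t\le\max\{\pi_e(s'),R^e_{j(s')}\}\le E_e(s').$$

Hence $2^{-b^4/4}t\le2^{-(s-s')/32}E_e(s')\le E_e(s)$, which proves the claim.

Call a time $s$ *exceptional* if $s=0$ or if $E_e(s)>R^e_{j(s)}$ for some $e$. In the latter case, with $s\ge1$, we have $E_e(s)=2^{-1/32}E_e(s-1)$. Each $E_e$ starts at $2^J\rho$ and never falls below $\rho$. There are therefore at most $1+64J$ exceptional times.

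Let $T_j$ be the set of nonexceptional times with $j(s)=j$. Once $E_e(s)=R_j^e$, this equality persists for as long as $j(s)=j$. Thus $T_j$ is an interval of integers, possibly empty, and $\pi_e\le R_j^e$ on $T_j$.

*Step 2: the shared lengths cannot rise for too long.* For each $j<J$, choose $e_j$ with $R_j^{e_j}=R_j$. Let $b_j$ be the least power of two with $b_j^2\ge16R_j/\rho_j$. Then

$$b_j\ge4\qquad\text{and}\qquad b_j^4\le2^{12}(R_j/\rho_j)^2. \tag{3.9}$$

Call a round of thread $(e_j,b_j)$ *selected* if its starting and ending times both lie in $T_j$. Distinct selected rounds have no tick in common, even when they belong to different indices $j$.

At the end of a selected round, the record is not $\rho_{j+1}$-accurate. By Lemma 2.1, its queries have depth $\rho_{j+1}=\rho_j/2$. Lemma 3.3 therefore applies with $R=R_j$, and the length $t$ grows during the round by a factor of at least $2^{b_j^4}$.

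Now consider

$$U_e(s):=\log\frac{\pi_e(s)}{D}+\frac{s}{32}.$$

By Step 4 of the algorithm, $U_e$ is nondecreasing, and a selected round increases $U_{e_j}$ by at least $b_j^4$. This is one eighth of the duration of that round. On the other hand, (3.8) implies $\pi_e\le D$ at all times. Hence $U_e(0)=0$ and $U_e(M)\le M/32$. The selected rounds thus have total duration at most

$$8\big(U_0(M)+U_1(M)\big)\le M/2.$$

*Step 3: counting.* Rounds of thread $(e_j,b_j)$ begin at all positive multiples of $8b_j^4$. Hence $|T_j|$ exceeds the total duration of its selected rounds by at most $16b_j^4$. Counting the times $0,\dots,M$ gives

$$M+1\le(1+64J)+\frac M2+16\sum_{j<J}b_j^4.$$

Since $R_j=\max\{\rho_j,\min\{d_1,\Omega(\rho_j)\}\}$, it follows from (3.9) that

$$M\le128J+2^{17}\big(J+\mathcal N(\rho)\big).$$

Put $H:=\mathcal N(\rho)+\log(D/d_1)$. By (2.1), we have $H\ge1$ and $J\le\log(D/\rho)+1\le2H$. Therefore

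$$M\le B:=(256+3\cdot2^{17})H.$$

After $\lfloor B\rfloor+1$ ticks, either the record is $\rho$-accurate or the method has stopped at a feasible point, which is also $\rho$-accurate. By Lemma 3.2(i), these ticks contain at most $9(B+1)\le2^{22}H$ queries. □

**Remark 3.1.** (i) Unless the method stops at a feasible point, Theorem 3.1 implies that $F^+(\hat x)\to F_*$ and $\mathrm d(\hat x,S)\to0$. We do not claim that the records converge to a single point.

(ii) Let $\varphi$ be continuous and strictly increasing, with $\varphi(0)=0$. Replacing every $f_i$ by $\varphi\circ f_i$ changes neither the algorithm nor the bound (3.7).

**Remark 3.2.** We work in exact real arithmetic, and the constant in (3.7) has not been optimized. At tick $s$ there are $O(s^{1/4})$ active slots. The bound on the counters with $b=4$ shows that the $k$th query occurs by tick $O(k)$. Thus the first $k$ queries require $O(k^{1/4})$ stored vectors and, on average, $O(k^{1/4})$ vector operations each.

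### 3.4. Convergence rates under Hölder conditions

The following assumptions are used only to evaluate (1.2). Their constants are not given to the algorithm.

**Assumption 1.** *There are $\beta>0$ and $L>0$ such that $F^+(x)-F_*\le L\,\mathrm d^\beta(x,S)$ for all $x\in\mathbb R^n$ with $\mathrm d(x,S)\le d_1$.*

**Assumption 2.** *There are $q\ge\beta$ and $\kappa>0$ such that $\mathrm d^q(x,S)\le\kappa\,(F^+(x)-F_*)$ for all $x\in X$.*

Assumption 1 holds if every $f_i$ is Hölder continuous of order $\beta$ with modulus $L$ on $S+\mathbb B(0,d_1)$. Unlike the Hölder assumption as stated in [9], it may involve points outside $X$. For a consistent problem, Assumption 2 is the Hölder-type error bound of [9, Definition 3.2].

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that Assumption 1 holds. The constants implied below are absolute.*

(i) *For $0<\delta\le Ld_1^\beta$, the record satisfies $F^+(\hat x)-F_*\le\delta$ after*
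$$O\Big(d_1^2(L/\delta)^{2/\beta}+\log(D/d_1)\Big)$$
*queries.*

(ii) *If Assumption 2 holds with $q=\beta$ and $0<\epsilon\le d_1$, then $F^+(\hat x)-F_*\le\epsilon^q/\kappa$ and $\mathrm d(\hat x,S)\le\epsilon$ after*
$$O\Big((\kappa L)^{2/\beta}\log(2d_1/\epsilon)+\log(D/d_1)\Big)$$
*queries.*

(iii) *If Assumption 2 holds with $q>\beta$ and $0<\epsilon\le d_1$, then the same two inequalities hold after*
$$O\Big(\frac{q}{q-\beta}\,(\kappa L)^{2/\beta}\,\epsilon^{-2(q-\beta)/\beta}+\log(D/d_1)\Big)$$
*queries.*

*Proof.* Assumption 1 gives $V(\rho)\le F_*+L\rho^\beta$ for $\rho\le d_1$. For (i), apply Theorem 3.1 with $\rho=(\delta/L)^{1/\beta}$, and use $\mathcal N(\rho)\le\frac43d_1^2/\rho^2$.

Under both assumptions, evaluation at $x_1$ gives $d_1^q\le\kappa Ld_1^\beta$. Treating $s\le d_1$ and $s>d_1$ separately, we obtain

$$\min\{d_1,\Omega(s)\}\le(\kappa Ls^\beta)^{1/q}\qquad\text{for all }s>0.$$

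Take $\rho:=(\epsilon^q/(\kappa L))^{1/\beta}$, so that $\rho\le d_1$. Every $\rho$-accurate point satisfies the two required inequalities. With $\gamma:=1-\beta/q$, we have

$$\mathcal N(\rho)\le(\kappa L)^{2/\beta}\epsilon^{-2(q-\beta)/\beta}\sum_{j\ge0}\min\big\{4^{-\gamma j},\,4^{-j}(d_1/\epsilon)^2\big\}.$$

If $\gamma=0$, the sum is at most $\log(d_1/\epsilon)+7/3$. If $\gamma>0$, it is at most $(1-4^{-\gamma})^{-1}\le4/(3\gamma)$. Theorem 3.1 now gives (ii) and (iii). □

**Remark 3.3.** After $k$ queries, the distance from the record to $S$ decreases linearly when $q=\beta$, and as $O(k^{-\beta/(2(q-\beta))})$ when $q>\beta$. These are the rates obtained in [9, Theorem 3.8] with $\beta$ and $L$ known.

The order of evaluation in Definition 2.2(a) may be cyclic, random or adaptive. In every case, the number of individual constraint evaluations is at most $m$ times the number of queries, plus $m$ for the initial point. In Theorem 3.2(i), the leading term then has the order of the bound for the tuned stochastic control [9, Theorem 3.11].

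## 4. A matching lower bound

It suffices to consider one constraint $f$. In this section a *method* may be randomized and may query any point $x\in\mathbb R^n$. It receives $f(x)$ and an element of $\partial^*f(x)\cap\mathbb S$ chosen by the oracle. Its output is counted as a query.

The proof uses the classical device of hidden orthogonal directions [14], randomized as in [20]. Truncations, which preserve quasi-convexity, allow us to prescribe the profile.

**Theorem 4.1.** *Let $\psi:(0,\infty)\to(0,D]$ be nondecreasing, with $\psi(s)\ge\min\{D,64s\}$ for all $s>0$. Let $0<\rho\le D/64$, and put*

$$\mathcal N_\psi(\rho):=\sum_{j\ge0}\left(\frac{\psi(2^j\rho)}{2^j\rho}\right)^2.$$

*For all sufficiently large $n$ and every method, there are a 1-Lipschitz quasi-convex function $f$ on $\mathbb R^n$ and an oracle for it with the following properties.*

(i) *The QFP given by $f$ and $X=\mathbb B(0,D/2)$ is consistent, and $\mathrm d(x,S)\le\psi(f(x))$ on $X\setminus S$. In particular, $\Omega\le\psi$.*

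(ii) *With probability at least $1/2$, each of the first $\lfloor\mathcal N_\psi(\rho)/512\rfloor$ queried points satisfies $f\ge2\rho$, and hence is not $\rho$-accurate.*

*Proof.* *The number of directions.* Write $s_j:=2^j\rho$ and $\psi_j:=\psi(s_j)$, with $\psi_{-1}:=0$. Define

$$n_j:=\left\lfloor\frac{\psi_j^2-\psi_{j-1}^2}{256s_j^2}\right\rfloor,\qquad T:=\sum_{j\ge0}n_j.$$

By summation by parts, the fractions inside the floors add up to $3\mathcal N_\psi(\rho)/1024$.

If the fraction with index $j\ge1$ is nonzero, then $\psi_{j-1}<D$, and so $(\psi_{j-1}/s_{j-1})^2\ge4096$. Also $\mathcal N_\psi(\rho)\ge4096$. Hence at most $1+\mathcal N_\psi(\rho)/4096\le\mathcal N_\psi(\rho)/2048$ fractions are nonzero. It follows that $T$ is finite and $T\ge\mathcal N_\psi(\rho)/512$.

*The instance.* Let $a_1\ge\dots\ge a_T$ list the numbers $2s_j$, each with multiplicity $n_j$. Let $e_1,\dots,e_T$ be a uniformly random orthonormal family. For $0\le k\le T$, put

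$$y_k:=\sum_{l\le k}2a_le_l,\qquad r_k:=\Big(\sum_{l>k}4a_l^2\Big)^{1/2},\qquad x^*:=y_T.$$

Thus $\|x^*-y_k\|=r_k$. By telescoping,

$$\sum_{l:\,a_l\le s}4a_l^2=\sum_{j:\,2s_j\le s}16s_j^2n_j\le\frac{\psi(s)^2}{16}\qquad\text{for all }s>0. \tag{4.1}$$

In particular, $r_0\le D/4$, so $x^*\in X$. Define

$$h_0(x):=\|x\|-r_0,$$

$$h_k(x):=\min\Big\{a_k,\ \max\big\{2a_k-\langle e_k,x\rangle,\ \|x-y_k\|-r_k\big\}\Big\}\qquad(1\le k\le T),$$

and $f:=\max_{0\le k\le T}h_k$. Every $h_k$ is 1-Lipschitz and quasi-convex, and vanishes at $x^*$. Moreover, $h_T(x)\ge\min\{a_T,\|x-x^*\|\}$. Hence $S=\{x^*\}$ and $V(s)\le s$ for all $s>0$.

*Proof of (i).* Let $x\in X\setminus S$, and let $k$ be the number of indices $l$ with $a_l>f(x)$. The inequality $h_k(x)\le f(x)$ gives $\|x-y_k\|\le r_k+f(x)$. By (4.1), we have $r_k\le\psi(f(x))/4$. Therefore

$$\|x-x^*\|\le\tfrac12\psi(f(x))+f(x).$$

If $\psi(f(x))<D$, then $f(x)\le\psi(f(x))/64$, and the required bound follows. Otherwise it follows from $\operatorname{diam}X=D$.

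*Proof of (ii).* At a point $x$, the oracle finds the least $k$ with $h_k(x)=f(x)$. It returns $f(x)$ and a unit quasi-subgradient of $h_k$, chosen by a fixed measurable rule depending only on $h_k$ and $x$. This vector belongs to $\partial^*f(x)$, because $f\ge h_k$ with equality at $x$.

Fix the random seed of the method. Consider the simulated run in which the $k$th query $\tilde x_k$ is answered by the same rule using only $h_0,\dots,h_k$. Then $\tilde x_k$ depends only on $e_1,\dots,e_{k-1}$. Call the index $k$ *good* if

$$\|\tilde x_k\|\ge r_0+a_1\qquad\text{or}\qquad\langle e_k,\tilde x_k\rangle\le a_k.$$

Given its predecessors, $e_k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, the probability that some index $k\le T$ is not good is at most

$$\frac{T(r_0+a_1)^2}{a_T^2\,(n-T)}.$$

This is at most $1/2$ for all sufficiently large $n$.

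If $k$ is good, then

$$\max\{h_0(\tilde x_k),h_k(\tilde x_k)\}\ge a_k\ge h_l(\tilde x_k)\qquad\text{for all }l>k.$$

The simulated answer is then the true answer, and $f(\tilde x_k)\ge a_k\ge2\rho$. Hence the two runs coincide for $T$ queries whenever all indices are good. Averaging over the seed and the orthonormal family yields one fixed family for which (ii) holds. □

**Remark 4.1.** (i) Consider the problems with $\operatorname{diam}X\le D$ and $\Omega\le\psi$, where $\psi$ and $\rho$ are as in Theorem 4.1. If $d_1\le\rho$, the initial point is already $\rho$-accurate. Otherwise,

$$\log(D/d_1)\le\log(D/\rho)\le\mathcal N_\psi(\rho).$$

Theorems 3.1 and 4.1 therefore show that the dimension-free query complexity of this class is $\Theta(\mathcal N_\psi(\rho))$. Algorithm 3.1 attains this order for all such $\psi$ and $\rho$ simultaneously.

(ii) Let $0<\beta\le1$, $q\ge\beta$ and $\kappa L\ge64^\beta D^{q-\beta}$. Apply Theorem 4.1 with

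$$\psi(s):=\min\{D,(\kappa Ls^\beta)^{1/q}\},$$

and replace $f$ by $Lf^\beta$. The new constraint is Hölder continuous of order $\beta$ with modulus $L$, and it satisfies Assumption 2. Thus Algorithm 3.1 is also optimal in high dimension, up to an absolute constant, for reaching a violation $\delta\le L(D/64)^\beta$ in each of these Hölder classes.

## 5. Conclusion

For continuous quasi-convex constraints on a compact convex set, one subgradient method adapts to the whole profile of the sublevel sets. Under Hölder growth around the solution set and a Hölder-type error bound, it achieves the rates of [9] without knowing any of the four constants. This answers the adaptivity question of [9] by a method that adjusts the step length directly, without estimating the Hölder modulus. On the classes of Theorem 4.1, neither randomization nor knowledge of the profile can improve the dimension-free query complexity by more than a constant factor.

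The optimality statement concerns queries, each of which may examine all the constraints. We make no optimality claim about the dependence of individual constraint evaluations on $m$; for convex constraints, better dependence is known [4]. We also leave open whether the bound (3.7) can be attained while storing only a bounded number of vectors.
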